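# A Speed Limit for Black-Box Real-Time Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we study how many model evaluations a real-time controller needs in order to keep a nonlinear plant bounded. Suppose that the state moves by at most $BT_s$ per sample. Suppose also that the Hessian of the Lagrangian of the Model Predictive Control (MPC) problem has eigenvalues of modulus above $2m$ at the solutions and is $L$-Lipschitz near them. Paternain, Morari and Ribeiro guarantee that their prediction-correction controller tracks the solution when $\nu=LBT_s/m^2$ is below a constant. For any $\nu$, an average of $\nu$ Newton steps per sample keeps the state bounded, provided that exact MPC tolerates input errors of size $m/L$.

Our main result is a converse. For every horizon $H$, every $m\le 1/(56H)$ and every $p\ge4$, we construct random problems with two states and $p$ inputs that satisfy the same assumptions. Consider any controller, possibly randomized, that accesses the problem only through derivatives of any order, in $N$ sequential rounds per sample of $P$ points each. If $NP^{1/(p-1)}\le c\,\nu/H$, with $c$ an absolute constant, then from suitable distant initial states the state diverges with high probability. This holds despite an exact warm start, any fixed off-line budget and unlimited memory. In this setting, for fixed $H$ and $P\ge H+1$, the worst-case number of rounds per unit time is therefore of order $LB/m^2$.

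## I. Introduction

Model Predictive Control (MPC) obtains its input by solving, at every sampling instant, an optimal control problem that starts from the measured state [1]. For a nonlinear plant this problem is not convex, and the time available to solve it is dictated by the plant. Real-time schemes therefore reuse the previous solution and improve it with a few Newton-type steps [2], [3]. Such schemes are known to be stabilizing if the sampling time is short enough [4] or if enough iterations are performed [5].

Paternain, Morari and Ribeiro [6] give an explicit condition in terms of the state variation $BT_s$, a nonsingularity margin $m$ and a smoothness constant $L$. Their controller tracks the solution with a doubly logarithmic number of corrections as long as

$$\nu:=\frac{LBT_s}{m^2} \tag{1}$$

is below a threshold, which lies between $2$ and $4$ when $m\le1/2$. Above the threshold their analysis gives no guarantee, whatever the number of corrections. All these conditions are only sufficient. They leave open whether a different controller could manage a much faster plant with the same effort.

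The closest lower bounds that we know of concern static problems. Yudin and Gasnikov [7] show that Gauss–Newton-type methods need a number of linearizations proportional to the initial residual to solve a uniformly nondegenerate equation, in a dimension that grows with the bound. They also report an earlier bound of Shi and Wang for deterministic methods. In fixed dimension, lower bounds for local search and for stationary points are obtained by hiding a path. We borrow from that literature the use of a random walk [8], a coordinate that serves as its clock [9], the embedding of the path in a smooth valley [10]–[12], and long straight segments that blunt parallel queries [13]. In control, limits on stabilization are known in terms of data rate [14] and model uncertainty [15], and a lower bound on the samples used by one sampling-based MPC method is given in [16].

Static bounds do not settle the closed-loop question, for two reasons. The first is that the controller influences its future problems. It starts from an exact solution, and it might hold the plant in place while it computes. The second is that stability does not require optimality, so the controller might ignore the cost and apply crude inputs. We are not aware of an earlier lower bound for regular nonlinear MPC problems that overcomes these obstacles.

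We give such a bound in the setting of Section II. We first record that (i) classical continuation tracks the solution with $\nu$ Newton steps per sample, and with fewer sequential rounds if evaluations are made in parallel (Section III). We then prove converses for two states, $p\ge4$ inputs and $m\le1/(56H)$. If $\nu$ exceeds a constant times $HNP^{1/(p-1)}$, then (ii) no black-box controller with $N$ rounds of $P$ evaluations per sample tracks the solution of every problem (Theorem 1, Section IV). Under the same condition, (iii) no such controller can even keep the state bounded on every problem and from every initial state (Theorem 2, Section V). For fixed $H$ and $P$ this determines the necessary rate up to a constant factor (Corollary 1). A single plant defeats any countable family of such controllers (Corollary 2). Section VI discusses what remains open.

## II. Model Predictive Control with a Query Budget

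Consider the plant $x(k+1)=f(x(k),u(k))$, with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and sampling time $T_s$. At state $x$, MPC with horizon $H$ solves

$$\min_{\bar x,\bar u}\ \sum_{i=1}^H\ell(\bar x_i,\bar u_i)+\ell_H(\bar x_{H+1})\quad\text{s.t.}\quad \bar x_1=x,\ \ \bar x_{i+1}=f(\bar x_i,\bar u_i). \tag{2}$$

We call $(f,\ell,\ell_H)$ a *problem*. With $z=(\bar x,\bar u,\lambda)$, its Lagrangian is

$$\mathcal L(x,z)=\sum_{i=1}^H\Big[\ell(\bar x_i,\bar u_i)+\lambda_{i+1}^\top\big(\bar x_{i+1}-f(\bar x_i,\bar u_i)\big)\Big]+\ell_H(\bar x_{H+1})+\lambda_1^\top(\bar x_1-x).$$

The Hessian $K(z)=\nabla^2_{zz}\mathcal L$ does not depend on $x$. We write $z^\star(x)$ for the primal-dual solution of (2) and $\kappa(x)$ for its first input, which is the MPC law. Vectors carry the Euclidean norm and derivatives $D^i$ the induced operator norm.

**Assumption 1.** The functions $f,\ell,\ell_H$ are infinitely differentiable and vanish at the origin. There are $\mathcal K_\infty$ functions $\alpha_1,\alpha_2$ such that $\ell(x,u)\ge\alpha_1(\|x\|)$ and $0\le\ell_H(x)\le\alpha_2(\|x\|)$. Moreover,

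$$\min_u\ \{\ell(x,u)+\ell_H(f(x,u))\}\le\ell_H(x)\quad\text{for all }x. \tag{3}$$

**Assumption 2.** For every $x$, problem (2) has a unique global minimizer. The map $z^\star$ is continuous, and all eigenvalues of $K(z^\star(x))$ have modulus larger than $2m$.

**Assumption 3.** We have $\|D_z^3\mathcal L\|\le L$ at every $z$ within distance $\rho:=m/L$ of some $z^\star(x)$.

**Assumption 4.** We have $\|f(x,u)-x\|\le BT_s$ for all $x$ and $u$.

**Assumption 5.** There are $\beta\in\mathcal{KL}$ and $\alpha_3\in\mathcal K$ such that the inputs $u(k)=\kappa(x(k))+d(k)$, with $\|d(k)\|\le\rho$, yield
$$\|x(k)\|\le\beta(\|x(0)\|,k)+\alpha_3\big(\sup\nolimits_j\|d(j)\|\big).$$

Assumptions 1, 2 and 4 are the stability, nonsingularity and speed hypotheses of [6] in a stronger form. Assumption 5 is input to state stability with respect to the optimization error, the property from which [6] derives its stability guarantee.

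Assumption 3 is weaker than its counterpart in [6], which is stated on the whole space. The change is needed to make the stabilization question meaningful. One block of $K$ is $\nabla^2\ell-\lambda_2^\top D^2f$, and this block is Lipschitz uniformly in $\lambda_2$ only if $f$ is a quadratic polynomial. The global hypothesis thus excludes both examples of [6], and under it one evaluation would reveal the plant. Our tracking bound holds under the global hypothesis. Our stabilization bound uses problems in which $\|D_z^3\mathcal L\|\le L$ for all states and inputs, with a restriction on the multipliers only.

We next specify what a controller may do. A *query* is a point $(x,u)$, and its answer consists of the values and all derivatives of $f$, $\ell$ and $\ell_H$ there. A *round* is a set of at most $P$ queries chosen simultaneously.

**Definition 1.** A *controller with rate $N$ and batch size $P$* is given the constants above, $x(0)$ and $z^\star(x(0))$, and it measures the state exactly. It chooses its queries and inputs as measurable functions of a random seed and of everything it has observed. It makes at most $M+Nk$ rounds before choosing $u(k)$, where the off-line budget $M$ is finite and does not depend on the problem or on $x(0)$.

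The rate may be any positive real number, and unused rounds may be saved. Memory and arithmetic are free, and the controller need not attempt to solve (2). One evaluation of $\nabla_z\mathcal L$ and $K$ is a round with $P=H+1$. The definition therefore covers prediction-correction and real-time iteration schemes with a bounded number of steps.

## III. Prediction-Correction through Intermediate States

Define the Newton step for the problem with initial state $y$ by

$$\mathcal N_y(z)=z-K(z)^{-1}\nabla_z\mathcal L(y,z).$$

Since $y$ enters $\nabla_z\mathcal L$ linearly, a Newton step taken after a change of $y$ performs a prediction and a correction with one factorization. A large change can be split into small ones. This is the classical continuation method [17, Section 10.4], used for MPC in [18], and we include it to fix the constants.

**Algorithm 1.** Set $h=m^2/L$, $y=x(0)$ and $z=z^\star(x(0))$. For $k=0,1,\dots$:

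1. Measure $x(k)$.
2. While $\|x(k)-y\|>h$, move $y$ a distance $h$ toward $x(k)$ and set $z\leftarrow\mathcal N_y(z)$.
3. Apply the first input contained in $z$.

**Proposition 1.** *Under Assumptions 1–4, Algorithm 1 makes at most $\nu k$ Newton steps before choosing $u(k)$, and $\|u(k)-\kappa(x(k))\|\le\rho$ for all $k$.*

*Proof.* We claim that $\|z-z^\star(y)\|\le\rho/2$ after every step. By Lemma 1 in Appendix A, moving $y$ by $h$ moves $z^\star(y)$ by at most $h/(2m)=\rho/2$. The error is then at most $\rho$, and by the same lemma the Newton step reduces it to $\rho/2$.

When the loop ends, $\|x(k)-y\|\le h$, so $\|z-z^\star(x(k))\|\le\rho$. The distance from $y$ to the state starts at zero, grows by at most $BT_s$ per sample, and falls by $h$ per step. Hence there are at most $kBT_s/h=\nu k$ steps. ∎

By Lemma 1, a further $\lceil\log_2\log_2(2/\eta)\rceil$ steps at $x(k)$ would reduce the error to $\eta\rho$, for any $\eta\in(0,1)$. Accuracy is therefore cheap, while the cost of speed is linear. The next result shows that large batches reduce this cost.

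**Proposition 2.** *Let Assumptions 1–4 hold, let $a\ge1$ be an integer, and let $P\ge(H+1)(17a\sqrt{H+1})^{n+p}$. Then a controller with rate $2\nu/a$ and batch size $P$ achieves $\|u(k)-\kappa(x(k))\|\le\rho$ for all $k$.*

*Proof.* Run Algorithm 1 with $h/2$ in place of $h$, and group its steps in blocks of $a$. At the start of a block, consider the ball of radius $2a\rho$ around each of the $H+1$ stages $(\bar x_i,\bar u_i)$ and $\bar x_{H+1}$ of the iterate. In one round, query a $\rho/(4\sqrt{H+1})$-net of each ball. By the volume bound, each net needs at most $(1+16a\sqrt{H+1})^{n+p}$ points.

Before each Newton step, replace every stage by the nearest net point, so that the step needs no new query. As long as $\|z-z^\star(y)\|\le\rho/2$, the iterate is within $\rho+a\rho/4\le2a\rho$ of its value at the start of the block. The replacement therefore moves $z$ by at most $\rho/4$. The change of $y$ moves $z^\star(y)$ by at most $\rho/4$, so the Newton step restores the error bound $\rho/2$. Up to time $k$ there are at most $2\nu k$ steps, and hence at most $1+2\nu k/a$ rounds. ∎

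## IV. Computational Complexity of Tracking

In this section and the next we assume that

$$n=2,\qquad p\ge4,\qquad m\le\frac1{56H},\qquad \nu\ge C_0\,H\,N\,P^{1/(p-1)}, \tag{4}$$

where $C_0$ is an absolute constant fixed below. Put $q=p-1$, and write $x=(s,r)$ and $u=(v,w)\in\mathbb R\times\mathbb R^q$.

We begin by hiding a path in the input space. Fix a smooth function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $0\le\theta'\le2$. For $y\in\mathbb R^q$ let

$$\chi(y)=\theta(2\|y\|^2-1),\qquad \psi(y)=\chi(y)+\tfrac12(1-\chi(y))\|y\|^2 .$$

For $\|y\|\le1/2$ we have $\chi=0$ and $\psi=\|y\|^2/2$. For $\|y\|\ge1$ both functions equal $1$. The function $\psi$ is positive away from the origin.

Let $A=18P^{1/q}$, and let $\xi_1,\xi_2,\dots$ be independent and uniform on the centered cube of side $A/\sqrt q$ in $\mathbb R^q$. Let $t_1<t_2<\cdots$ be the integers in $\bigcup_{j\ge0}[4^j,2\cdot4^j)$, and define

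$$\gamma(v)=\sum_{i\ge1}\xi_i\,\theta(v/A-t_i),\qquad \Psi(v,w)=\psi(w-\gamma(v)). \tag{5}$$

The path $\gamma$ performs a random walk of $4^j$ steps on $[4^jA,\,2\cdot4^jA]$ and is constant on $[2\cdot4^jA,\,4^{j+1}A]$. We call this constant value the $j$-th *key* and denote it by $w_j$.

At most one term of $\gamma$ varies at any $v$, and $\|\xi_i\|\le A/2$. Hence $\|\gamma'\|\le1$, and $\gamma''$ and $\gamma'''$ are bounded by absolute constants. Since $\psi$ is a fixed function of $\|y\|^2$ that is constant for $\|y\|\ge1$, it follows that $\|D^3\Psi\|\le c_1$ for an absolute constant $c_1$.

The next proposition states that a key cannot be found, even roughly, much faster than by walking along the path. Put $n_j=4^{j-1}$.

**Proposition 3.** *Let $j\ge1$ and $\Gamma>0$. Consider a possibly randomized procedure that is told $\gamma$ on $(-\infty,\frac54 4^jA]$, makes at most $n_j/10$ rounds of at most $P$ queries to $\Psi$, and then lists at most $\Gamma4^j$ points of $\mathbb R^q$. The probability that some listed point is within $2^{j/4}$ of $w_j$ is at most $(257+\Gamma)2^{-j/4}$.*

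*Proof.* See Appendix B. ∎

Both the growth of the tolerance and the summability of the probabilities will be needed in Section V.

To turn the path into an MPC law, we first normalize. For $\sigma>0$, replace $f$ by $\sigma f(\cdot/\sigma)$ and the costs by $\sigma^2\ell(\cdot/\sigma)$ and $\sigma^2\ell_H(\cdot/\sigma)$. The Lagrangian becomes $\sigma^2\mathcal L(x/\sigma,z/\sigma)$. Thus $(m,L,B)$ becomes $(m,L/\sigma,\sigma B)$, while $\nu$ and the query counts are unchanged. We may therefore assume that

$$L=24(c_1+1)\,m,$$

and in particular that $\rho\le1/2$. Define

$$g=\frac1{56Hm}\ge1,\qquad\delta=\frac{BT_s}{27},\qquad s_j=\frac{4^jA}{g},\qquad C_0=2.1\cdot10^8\,(c_1+1).$$

Substituting these values and using (4) gives
$$\frac{4Ns_j}{\delta}=16\cdot18\cdot56\cdot27\cdot24\,(c_1+1)\,\frac{HNP^{1/q}}{\nu}\,n_j\le\frac{n_j}{20}.$$
Consequently, whenever $n_j\ge20M$,

$$M+Nk\le n_j/10\qquad\text{for all }k\le4s_j/\delta. \tag{6}$$

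We design the costs by inverse optimality [19]. Given a map $f_0:\mathbb R^2\to\mathbb R^2$ and a function $V:\mathbb R^2\to\mathbb R$, set

$$\ell_H=V,\qquad \ell=V-V\circ f_0+W,\qquad W(x,u)=24m\Big[\tfrac12(v-gs)^2+\Psi(v,w)\Big]. \tag{7}$$

The quadratic term makes the optimal input move $g$ times faster than the state without adding to the third derivative. This is the source of the second power of $m$ in (1).

**Proposition 4.** *Let $f,f_0,V$ be smooth and let the costs be given by (7). Suppose that*

- *(a) $f(x,u)=f_0(x)$ whenever $\|w-\gamma(gs)\|\le1/2$;*
- *(b) $V(f(x,u))\ge V(f_0(x))$ for all $x$ and $u$;*
- *(c) $\|Df_0\|\le1+1/(2H)$ and $\|\nabla^2V\|\le m/2$ everywhere.*

*Then (3) and Assumption 2 hold. The solution of (2) satisfies $\bar x_{i+1}=f_0(\bar x_i)$, $\bar u_i=\kappa(\bar x_i)$ and $\lambda_i=-\nabla V(\bar x_i)$, where $\kappa(x)=(gs,\gamma(gs))$.*

*Proof.* See Appendix C. ∎

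These two propositions already bound the speed at which the solution can be tracked.

**Theorem 1.** *Let (4) hold, and fix a controller with rate $N$ and batch size $P$. For every $\eta>0$, however large, there are a problem with linear dynamics and an initial state such that:*

1. *Assumptions 1 and 2 hold, and $\|D^3_z\mathcal L\|\le L$ on the whole space;*
2. *from this initial state, the state moves by at most $BT_s$ per sample for all inputs;*
3. *at some time $k$, $\|u(k)-\kappa(x(k))\|>\eta\rho$ with probability at least $0.99$.*

*Proof.* Take $J$ large and put $k_*=\lceil s_J/\delta\rceil$, so that $4\le k_*\le4s_J/\delta$. Use (7) with

$$f=f_0=x+\frac{\Phi x}{k_*},\qquad \Phi=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad V=\frac m4\|x\|^2 .$$

Since $x^\top\Phi x\le-\|x\|^2/2$ and $\|\Phi\|^2\le3$, we have $\|Df_0\|^2\le1-1/k_*+3/k_*^2<1$. Hence $V-V\circ f_0$ is a positive definite quadratic form, and Proposition 4 gives Assumptions 1 and 2. The only third derivatives of $\mathcal L$ come from copies of $W$ in disjoint variables, so $\|D_z^3\mathcal L\|\le24c_1m\le L$.

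Start from $x(0)=(0,8s_J)$. Each step has length at most $8\sqrt3\,s_J/k_*\le BT_s$, and
$$s(k_*)=8s_J(1-1/k_*)^{k_*-1}\in[2s_J,4s_J].$$
The $w$-component of $\kappa(x(k_*))$ is therefore $w_J$.

The warm start involves $\gamma$ only at points $v\le gHBT_s\le4^JA$, and the state does not depend on $\gamma$. By (6), Proposition 3 applies with $\Gamma=1$ to the procedure that runs the controller and lists $w(k_*)$. The input error thus exceeds $2^{J/4}$ with probability at least $1-258\cdot2^{-J/4}$. Take $J$ large and fix $\gamma$ by averaging. ∎

The problem in Theorem 1 meets the hypotheses of [6, Theorem 2], including global smoothness, except for the restriction on the speed. The doubly logarithmic iteration count of [6] therefore cannot extend to large $\nu$, whatever the algorithm. In this example, however, the input does not affect the plant, so the error is harmless. The next section shows that the same shortage of evaluations can destroy stability.

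## V. Loss of Stability

Let $j_0$ be a large integer, let $R=s_{j_0}$, and write $\langle x\rangle=(R^2+\|x\|^2)^{1/2}$. Let $\phi(x)=\theta(2r/R-1)\,\theta(2-s^2/r^2)$, with $\phi=0$ for $r\le R/2$. Define

$$f_0(x)=x+\delta F(x),\qquad F(x)=\phi(x)\begin{pmatrix}1\\-1\end{pmatrix}-(1-\phi(x))\frac{x}{\langle x\rangle}. \tag{8}$$

We will see that $f_0$ is globally asymptotically stable. In the region $r\ge s\ge R$, however, it increases $s$ by $\delta$ per sample, and the input will have no direct effect on this motion.

Along the way the state crosses a sequence of *gates*

$$b_j(x)=\theta(2s/s_j-4)\,\theta(8-2s/s_j)\,\theta(2r/s-1)\,\theta(25-r/s).$$

The function $b_j$ is supported where $2s_j\le s\le4s_j$ and $s/2\le r\le25s$. It equals $1$ where $\frac52s_j\le s\le\frac72s_j$ and $s\le r\le24s$. The plant is

$$f(x,u)=f_0(x)+25\delta\sum_{j\ge j_0}b_j(x)\,\chi\big(2^{-j/4}(w-w_j)\big)\begin{pmatrix}0\\1\end{pmatrix}, \tag{9}$$

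and the costs are given by (7) with

$$V=\varepsilon\big[(1+Q)^{5/8}-1\big],\qquad Q(x)=s^2+2r^2. \tag{10}$$

An input far from the key $w_j$ pushes the state upward in gate $j$. The tolerance grows with $j$ because the multipliers grow with the state. With a fixed tolerance, the term $\lambda^\top f$ would violate Assumption 3.

**Proposition 5.** *There are $j_0$ and $\varepsilon>0$, with $R\ge80\delta$, such that the problem (7)–(10) satisfies Assumptions 1–5 for every realization of $\gamma$. Moreover:*

1. *$\|D^3_z\mathcal L\|\le L$ for all $\bar x$ and $\bar u$, provided that $\|\lambda_{i+1}\|\le(1+\|\bar x_i\|)^{1/4}$ for $i=1,\dots,H$;*
2. *the conclusions of Proposition 4 hold, and inputs within $\rho$ of the MPC law produce exactly the MPC trajectory.*

*Proof.* See Appendix D. ∎

In particular, Algorithm 1 drives this plant to the origin from every initial state. We next describe what happens if every key is missed. Let $f^\circ(x)$ be the map (9) with all factors $\chi$ replaced by $1$. It depends on neither $u$ nor $\gamma$.

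**Proposition 6.** *For $J\ge j_0$, the trajectory $x^\circ(k)=(s(k),r(k))$ of $f^\circ$ from $x^{(J)}:=(s_J,7s_J)$ satisfies $s(k)=s_J+k\delta$ and $s(k)\le r(k)\le24s(k)$ for all $k$.*

*Proof.* The claim holds at time $0$. Suppose that it holds before time $k$. At each of these times $\phi=1$, so $s$ grows by $\delta$, $r$ grows by at most $24\delta$, and $r+s$ does not decrease. This gives the formula for $s(k)$ and the upper bound on $r(k)$.

Let $j$ be such that $s_j\le s(k)<4s_j$. For each $i$ with $J\le i<j$, the trajectory has spent at least $s_i/\delta-1$ samples with $s\in[\frac52s_i,\frac72s_i]$. These samples added at least $25(s_i-\delta)\ge24s_i$ to $r+s$. Therefore
$$r(k)+s(k)\ge8s_J+24\sum_{i=J}^{j-1}s_i=8s_j\ge2s(k).\qquad∎$$

Each missed key thus carries the state to the next gate. We can now prove the main result.

**Theorem 2.** *Let (4) hold, and consider the random problem of Proposition 5, every realization of which satisfies Assumptions 1–5. There is a constant $C_1$, independent of the controller, with the following property. For every controller with rate $N$ and batch size $P$, and all sufficiently large $J$, the closed loop started at $x^{(J)}$ satisfies*

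$$\|x(k)\|\ge\frac{BT_s}{27}\,k\qquad\text{for all }k\ge0 \tag{11}$$

*with probability at least $1-C_12^{-J/4}$, taken over the problem and the seed.*

*Proof.* Take $J\ge j_0$ such that $n_J\ge20M$ and $s_J\ge4HBT_s$. For $j\ge J$, let $k_j$ be the last time at which $x^\circ(k)$ has $s\le4s_j$. Then $k_j\le4s_j/\delta$.

Consider the following auxiliary experiment. The controller receives the true warm start, and its measurements are the states $x^\circ(k)$. Its queries about the costs are answered truthfully. A query about $f$ at time $k$ is answered using (9), with the factor $\chi$ replaced by $1$ in every gate $j\ge J$ for which $k\le k_j$. If a history arises that no problem could produce, the controller continues in any fixed way that respects its budget.

Let $\mathcal B_j$ be the event that, in this experiment, some query or input issued at a time $k\le k_j$ has $\|w-w_j\|\le2^{j/4}$.

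Suppose that no $\mathcal B_j$ with $j\ge J$ occurs. Then every replaced factor really equals $1$ near the queried point, so all answers are true. Moreover, $b_j(x^\circ(k))\ne0$ implies $j\ge J$ and $k\le k_j$. Hence $f(x^\circ(k),u(k))=f^\circ(x^\circ(k))$. By induction the auxiliary experiment coincides with the true closed loop, and Proposition 6 gives (11).

It remains to bound $\Pr(\mathcal B_j)$. Up to time $k_j$, the answers about $f$ involve only the keys $w_i$ with $i<j$. The warm start involves $\gamma$ only at points
$$v\le g(s_J+HBT_s)\le\tfrac544^jA.$$
A query about $\ell$ requires one query to $\Psi$, and $\ell_H$ and $x^\circ$ are deterministic. By (6), a procedure of the kind in Proposition 3 can therefore simulate the experiment up to time $k_j$.

Let this procedure list the $w$-components of all queries and inputs. There are at most $Pn_j/10+k_j+1\le\Gamma4^j$ of them, where $\Gamma=P+4A/(g\delta)+1$. Hence $\Pr(\mathcal B_j)\le(257+\Gamma)2^{-j/4}$. Summing over $j\ge J$ proves the theorem with $C_1=7(257+\Gamma)$. ∎

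To compare this result with Section III, fix the constants and the batch size. Let $N^\star$ be the infimum of the rates at which some controller keeps the state bounded with probability at least $1/2$, for every problem satisfying Assumptions 1–5 and every initial state.

**Corollary 1.** *For $n=2$, $p\ge4$, $m\le1/(56H)$, $P\ge H+1$ and every $\nu>0$,*

$$\frac{\nu}{C_0H\,P^{1/(p-1)}}\ \le\ N^\star\ \le\ \min\Big\{\nu,\ \frac{136H\,\nu}{P^{1/(p+2)}}\Big\}. \tag{12}$$

*Proof.* If $N$ is at most the left side, Theorem 2 and averaging give a problem and an initial state for which (11) has probability above $1/2$.

Proposition 1 and Assumption 5 give $N^\star\le\nu$. Put $X=(P/(H+1))^{1/(p+2)}/(17\sqrt{H+1})$. If $X\ge1$, Proposition 2 with $a=\lfloor X\rfloor$ gives $N^\star\le4\nu/X$. If $X<1$, the same inequality follows from $N^\star\le\nu$. Finally, $4/X\le68(H+1)P^{-1/(p+2)}$. ∎

For fixed $H$ and $P$, the number of rounds per unit time, $N^\star/T_s$, is thus of order $LB/m^2$. With $m$ and $L$ held fixed, this order does not depend on the sampling time. Parallel hardware helps only through a small power of $P$. For instance, $N^\star\ge\nu/(2C_0H)$ as long as $P\le2^{p-1}$.

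No single plant can defeat every controller, since a controller could have that plant built in. A single plant does defeat any countable family, such as the controllers described by finite programs.

**Corollary 2.** *Let (4) hold, and fix a countable family of controllers with rate $N$ and batch size $P$. There is one problem satisfying Assumptions 1–5 on which Algorithm 1 drives every initial state to the origin, while for each controller of the family the probability of (11) from $x^{(J)}$ tends to $1$ as $J\to\infty$.*

*Proof.* For a given controller, let $\pi_J$ be the conditional probability, given $\gamma$, that (11) fails from $x^{(J)}$. Theorem 2 gives $\sum_J\mathbb E\pi_J<\infty$, so $\pi_J\to0$ almost surely. Intersect these events over the family. The statement about Algorithm 1 follows from Propositions 1 and 5. ∎

## VI. Conclusion

The restriction on $LBT_s/m^2$ in prediction-correction MPC reflects a limit that applies to every black-box controller. Under Assumptions 1–5, with two states, at least four inputs, $m\le1/(56H)$ and fixed horizon and batch size, the admissible speed is proportional to the evaluation rate. Newton continuation attains this order, and at higher speeds even boundedness of the state cannot be guaranteed.

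The result is a worst-case statement, and the constant $C_0$ is large and has not been optimized. It does not apply to methods that exploit a symbolic form of the model, or to off-line tabulation on a prescribed bounded set of initial states. The dependence on $H$, the exact exponent of $P$ in (12), and the case $p\le3$ remain open.

## Appendix

### A. Auxiliary Lemmas

**Lemma 1.** *Under Assumptions 1–3, the map $z^\star$ is Lipschitz with constant $1/(2m)$. If $\|z-z^\star(y)\|\le\rho$, then*
$$\|\mathcal N_y(z)-z^\star(y)\|\le\|z-z^\star(y)\|^2/(2\rho).$$

*Proof.* We have $\nabla_z\mathcal L(x,z)=\nabla_z\mathcal L(0,z)-Ex$, where $E$ embeds $x$ in the coordinates of $\lambda_1$. Since $z^\star$ is continuous, the implicit function theorem gives $Dz^\star=K^{-1}E$, whose norm is at most $1/(2m)$.

On the ball of radius $\rho$ around $z^\star(y)$, the matrix $K$ is $L$-Lipschitz, so $\|K(z)^{-1}\|\le1/m$. Taylor's theorem gives
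$$\|K(z)(z-z^\star(y))-\nabla_z\mathcal L(y,z)\|\le\tfrac L2\|z-z^\star(y)\|^2 .$$
Multiplying the vector on the left by $K(z)^{-1}$ proves the claim. ∎

**Lemma 2.** *For $l\ge1$, $y\in\mathbb R^q$ and $t>0$,*
$$\Pr\big(\|\xi_1+\dots+\xi_l-y\|\le t\big)\le\Big(\frac{6t}{A\sqrt l}\Big)^q .$$

*Proof.* Ball [20] proved that every hyperplane section of a unit cube has volume at most $\sqrt2$. Hence a sum of $l$ independent variables that are uniform on a unit interval has density at most $\sqrt{2/l}$. The coordinates of $\xi_1+\dots+\xi_l$ are independent, so its density is at most $(\sqrt{2q/l}/A)^q$. A ball of radius $t$ has volume at most $(2\pi e/q)^{q/2}t^q$, and $\sqrt{4\pi e}<6$. ∎

### B. Proof of Proposition 3

Condition on the seed and on the increments revealed at the start, namely those with $t_i<\frac544^j$. Renumber the remaining increments and their positions from $1$, and let $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$. Then $w_j$ is a known vector plus $\xi_1+\dots+\xi_{3n_j}$.

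The *depth* of a query $(v,w)$ is $d=\#\{i:t_i\le v/A\}$. Its answer is determined by $\xi_1,\dots,\xi_d$. We say that the query *hits* if $\|w-\gamma(v)\|\le1$. Otherwise $\Psi\equiv1$ near it.

If $d\ge1$, then $\gamma(v)$ is a known vector plus $\xi_1+\dots+\xi_{d-1}+\vartheta\xi_d$, where $\vartheta\in[0,1]$ is determined by $v$. By Lemma 2, an $\mathcal F_i$-measurable query of depth $d\ge i+2$ satisfies

$$\Pr(\text{hit}\mid\mathcal F_i)\le\Big(\frac6{A\sqrt{d-i-1}}\Big)^q\le\Big(\frac9{A\sqrt{d-i}}\Big)^q\le\frac{(d-i)^{-3/2}}{8P}. \tag{13}$$

The last step uses $A=18P^{1/q}$ and $q\ge3$.

Misses also carry information, so we cannot apply (13) directly to the true run. Define instead the *$i$-th truncated run*, in which queries of depth at most $i$ are answered truthfully and deeper queries are answered as if $\Psi\equiv1$. On impossible histories the procedure continues in any fixed way within its limits. This run is $\mathcal F_i$-measurable. It makes the same queries as the true run, up to and including the first round that contains a hit of depth greater than $i$.

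Let $\mathcal E$ be the event that the true run has a hit of depth at least $n_j$. We bound its probability by examining the *levels* $i=0,\dots,n_j-1$.

*Counting levels.* A query of depth $d\ge i+2$ is said to put the *load* $P^{-1}(d-i)^{-5/4}$ on level $i$. Since $\sum_{l\ge2}l^{-5/4}\le4$, one round distributes a total load of at most $4$. Hence at most $4n_j/10$ levels receive a load above $1$ in the true run.

On $\mathcal E$, let $\tau_i$ be the first round with a hit of depth greater than $i$. There are at most $n_j/10$ levels $i$ for which the deepest hit of round $\tau_i$ has depth exactly $i+1$, because each round accounts for at most one of them.

Now take the longest initial sequence of rounds of the $i$-th truncated run that puts a load of at most $1$ on level $i$. Let $\mathcal S_i$ consist of its queries of depth at least $i+2$. This list is $\mathcal F_i$-measurable.

On $\mathcal E$, consider a level $i$ outside the two exceptional sets above. Round $\tau_i$ has a hit of depth at least $i+2$. Up to that round, the true and truncated runs make the same queries and put a load of at most $1$ on level $i$. So this hit belongs to $\mathcal S_i$. Thus on $\mathcal E$, at least $n_j/2$ of the lists $\mathcal S_i$ contain a hit.

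*Bounding the probability.* Put $\Lambda=2^{j-1}=\sqrt{n_j}$. Let $X_i$ indicate that $\mathcal S_i$ contains a hit of depth at most $i+\Lambda$, and let $Y_i$ indicate that it contains a deeper hit. The right side of (13) is $\frac18(d-i)^{-1/4}$ times the load of the query. The union bound therefore gives

$$\mathbb E[X_i\mid\mathcal F_i]\le\tfrac18,\qquad\mathbb E[Y_i]\le\tfrac18\Lambda^{-1/4}.$$

By Markov's inequality, $\Pr(\sum_iY_i\ge n_j/4)\le\frac12\Lambda^{-1/4}\le2^{-j/4}$.

The variable $Z_i=X_i-\mathbb E[X_i\mid\mathcal F_i]$ is bounded by $1$ in modulus and is $\mathcal F_{i+\Lambda}$-measurable. Hence $\mathbb E[Z_iZ_{i'}]=0$ for $i'\ge i+\Lambda$, and $\mathbb E(\sum_iZ_i)^2\le2\Lambda n_j$. Chebyshev's inequality gives

$$\Pr\Big(\sum_iX_i\ge\frac{n_j}4\Big)\le\Pr\Big(\sum_iZ_i\ge\frac{n_j}8\Big)\le\frac{128\Lambda}{n_j}=256\cdot2^{-j}.$$

Since $\sum_i(X_i+Y_i)\ge n_j/2$ on $\mathcal E$, we obtain $\Pr(\mathcal E)\le257\cdot2^{-j/4}$.

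*The final list.* Outside $\mathcal E$, the procedure outputs the same list as the $n_j$-th truncated run. That list is $\mathcal F_{n_j}$-measurable, whereas $w_j$ contains $2n_j$ further increments. By Lemma 2, each of its points is within $2^{j/4}$ of $w_j$ with probability at most
$$\Big(\frac{6\cdot2^{j/4}}{A\sqrt{2n_j}}\Big)^q\le2^{-9j/4}.$$
A union bound over $\Gamma4^j$ points adds $\Gamma2^{-j/4}$ to $\Pr(\mathcal E)$. ∎

### C. Proof of Proposition 4

Put $\kappa(x)=(gs,\gamma(gs))$. The function $W$ is nonnegative and vanishes exactly when $u=\kappa(x)$. By (a) and (b),
$$\ell(x,u)+V(f(x,u))\ge V(x)+W(x,u),$$
with equality at $u=\kappa(x)$. This proves (3).

Summing along a feasible trajectory shows that its cost is at least $V(x)+\sum_iW(\bar x_i,\bar u_i)$. The unique minimizer is therefore given by $\bar u_i=\kappa(\bar x_i)$ and $\bar x_{i+1}=f_0(\bar x_i)$. At this solution $\nabla W=0$, and near it $f=f_0$. Substitution shows that $\lambda_i=-\nabla V(\bar x_i)$ solves $\nabla_z\mathcal L=0$. The multipliers are unique, because the matrix $T$ below is invertible. Hence $z^\star$ is continuous.

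At $u=\kappa(x)$, the Hessian of $W$ is the quadratic form

$$24m\big[(\dot v-g\dot s)^2+\|\dot w-\gamma'\dot v\|^2\big]=(\dot u-D\kappa\,\dot x)^\top\,\nabla^2_{uu}W\,(\dot u-D\kappa\,\dot x).$$

Since $\|\gamma'\|\le1$, we have $\dot v^2+\|\dot w\|^2\le3(\dot v^2+\|\dot w-\gamma'\dot v\|^2)$. Thus $\nabla^2_{uu}W\succeq8mI$. Also $\|D\kappa\|\le\sqrt2g$.

Let $U$ be block diagonal with the blocks $\nabla^2_{uu}W(\bar x_i,\bar u_i)$, and let $G$ map $(\dot x_i)_{i\le H+1}$ to $(D\kappa(\bar x_i)\dot x_i)_{i\le H}$. Let $T$ be the Jacobian of the constraints with respect to $\bar x$. It has identity blocks on the diagonal and the blocks $-Df_0(\bar x_i)$ below it. By (c) and the finite Neumann series,
$$\|T^{-1}\|\le(H+1)\Big(1+\frac1{2H}\Big)^H\le4H .$$

At the solution, $K=K_0+\operatorname{diag}(S,0,0)$, where

$$K_0=\begin{pmatrix}G^\top UG&-G^\top U&T^\top\\-UG&U&0\\T&0&0\end{pmatrix},\qquad K_0^{-1}=\begin{pmatrix}0&0&T^{-1}\\0&U^{-1}&GT^{-1}\\T^{-\top}&T^{-\top}G^\top&0\end{pmatrix}.$$

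The matrix $S$ is block diagonal. Its last block is $\nabla^2V(\bar x_{H+1})$, and its other blocks are
$$\nabla^2V(\bar x_i)-Df_0(\bar x_i)^\top\nabla^2V(\bar x_{i+1})Df_0(\bar x_i).$$
The terms containing $D^2f_0$ cancel because $\lambda_{i+1}=-\nabla V(\bar x_{i+1})$. By (c), $\|S\|\le\frac m2(1+\frac94)<2m$. Finally, since $g\ge1$,

$$\|K_0^{-1}\|\le\|U^{-1}\|+\|T^{-1}\|\sqrt{1+\|G\|^2}\le\frac1{8m}+7Hg=\frac1{4m}.$$

Every eigenvalue of $K$ therefore has modulus at least $4m-\|S\|>2m$. ∎

### D. Proof of Proposition 5

Take $j_0$ large enough that $R\ge\max\{1,80\delta\}$. In this proof, $C$ denotes constants that may depend on $m$, $BT_s$, $H$, $p$ and $P$, but not on $j_0$, $\varepsilon$ or $\gamma$.

*Speed.* We have $\|F\|\le\sqrt2$, and the gates have disjoint supports. Hence $\|f-x\|\le(\sqrt2+25)\delta\le BT_s$, which is Assumption 4.

*Decrease.* On the support of $\phi$ we have $r\ge R/2$ and $|s|\le\sqrt2r$. There $\nabla Q^\top(1,-1)=2s-4r\le-r\le-\|x\|/2$, and $\langle x\rangle\le\sqrt5\|x\|$. Also $\nabla Q^\top x\ge2\|x\|^2$ everywhere. It follows that

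$$\nabla Q^\top F\le-\frac{\|x\|^2}{2\langle x\rangle},\qquad\|F\|\le\frac{\sqrt{10}\,\|x\|}{\langle x\rangle}.$$

Since $Q(F)\le2\|F\|^2$ and $\langle x\rangle\ge80\delta$, we obtain

$$Q(f_0(x))-Q(x)=\delta\nabla Q^\top F+\delta^2Q(F)\le-\frac{\delta\|x\|^2}{4\langle x\rangle}. \tag{14}$$

By concavity of $t\mapsto(1+t)^{5/8}$,

$$\ell(x,u)\ge V(x)-V(f_0(x))\ge\frac{5\varepsilon\delta}{32}\,\frac{\|x\|^2}{(1+2\|x\|^2)^{3/8}\langle x\rangle}.$$

The right side is a $\mathcal K_\infty$ function of $\|x\|$. The data are smooth and vanish at the origin, and $0\le V\le2\varepsilon\|x\|^2$. This gives Assumption 1, except for (3).

*Derivatives.* The map $x\mapsto F(Rx)$ does not depend on $R$, and $\phi(Rx)$ is homogeneous of degree zero for $\|x\|\ge2$. Hence $\|D^iF(x)\|\le C\langle x\rangle^{-i}$ for $i=1,2,3$.

Likewise, $x\mapsto b_j(s_jx)$ is a fixed smooth function with compact support. Each derivative of the $j$-th term of (9) therefore contributes a factor $C/s_j$ or $C2^{-j/4}$. On the support of $b_j$ we have $\langle x\rangle\le101s_j$. Since $2^{-j/4}=(A/(gs_j))^{1/8}$, both factors are at most $C\langle x\rangle^{-1/8}$ there. Thus

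$$\|D^i(f-x)\|+\|D^i(f_0-x)\|\le C\langle x\rangle^{-i/8},\qquad i=1,2,3. \tag{15}$$

Differentiating (10) gives

$$\|\nabla V(x)\|\le C\varepsilon(1+\|x\|)^{1/4},\qquad\|D^2V\|+\|D^3V\|\le C\varepsilon. \tag{16}$$

*The solution.* We verify the hypotheses of Proposition 4. If $b_j(x)\ne0$, then $\gamma(gs)=w_j$, so the factor $\chi$ vanishes when $\|w-\gamma(gs)\|\le1/2$. This is (a). If $b_j(x)\neq0$, then also $r\ge s_j\ge80\delta$. The second coordinate of $f_0(x)$ is then positive, and the upward push cannot decrease $Q$. This is (b). Condition (c) follows from (15) and (16) when $j_0$ is large and $\varepsilon$ is small. Proposition 4 now gives (3) and Assumption 2.

Since $\rho\le1/2$, (a) shows that every input within $\rho$ of $\kappa(x)$ leads to the state $f_0(x)$. By (14), $Q$ is a global Lyapunov function for $f_0$. This proves item 2 and Assumption 5.

*Smoothness.* Up to a quadratic polynomial, $\mathcal L$ is the sum of $V(\bar x_{H+1})$ and the terms $\ell(\bar x_i,\bar u_i)-\lambda_{i+1}^\top f(\bar x_i,\bar u_i)$. These terms involve disjoint sets of variables, so $\|D^3_z\mathcal L\|$ is at most the largest norm of their third derivatives.

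The chain rule, (15) and (16) give $\|D^3(V\circ f_0)\|\le C\varepsilon$. If $\|\lambda_{i+1}\|\le(1+\|\bar x_i\|)^{1/4}$, then (15) bounds the third derivative of the $i$-th term by

$$\|D^3\ell\|+\|\lambda_{i+1}\|\,\|D^3f\|+3\|D^2f\|\le24c_1m+C\varepsilon+CR^{-1/8}.$$

This is at most $24(c_1+1)m=L$ when $j_0$ is large and $\varepsilon$ is small. The terminal term is bounded by (16). This proves item 1.

Finally, let $z$ be within $\rho\le1/2$ of a solution. The optimal multipliers are $-\nabla V$ at the optimal states, so Assumption 4 and (16) give
$$\|\lambda_{i+1}\|\le\tfrac12+C\varepsilon(1+\|\bar x_i\|)^{1/4}\le(1+\|\bar x_i\|)^{1/4}$$
for small $\varepsilon$. Item 1 therefore implies Assumption 3. ∎
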